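# LZ78 After Training: Sharp Thresholds for Universal Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** LZ78 can be trained on $m$ independent sequences of length $n$, frozen, and then used as a probability model. This model is known to converge to the source when $n$ is fixed. We determine when it remains universal as both $m$ and $n$ grow, for any finite alphabet and any fixed smoothing parameter. Its expected per-symbol relative entropy vanishes for every stationary ergodic source if and only if $\log n=o(\log m)$. Thus universality fails even for $n\approx m^{0.001}$. The proof constructs a source that steers the parser one way during training and another way once the tree is frozen. We also show that periodic returns to the root during training move the exact threshold to $\log n=O(\log m)$. The positive results hold for all stationary sources. The counterexamples depend on how $m$ and $n$ grow, and fail along a subsequence.

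## I. Introduction

A universal compressor learns as it reads. A generative model is used differently: it is fitted to a corpus and then held fixed. Compression-based learning relies on the guarantee for the first setting surviving in the second.

The LZMidi system of Ding et al. [1] is a clean instance. It grows an LZ78 tree from $m$ pieces of music with $n$ symbols each, and generates from the frozen tree. It is supported by a theorem that the relative entropy from source to model vanishes when $n$ is fixed and $m\to\infty$. In that limit the tree eventually stores every possible piece. The theorem therefore leaves open what happens when a new piece is almost never in the corpus.

We settle the universality question for growing $n$. The table shows whether the expected per-symbol relative entropy vanishes on every stationary ergodic source.

| $a=\limsup \log n/\log m$ | Training as in [1] | Training with restarts |
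|---|---|---|
| $a=0$ | universal | universal |
| $0<a<\infty$ | **not universal** | **universal** |
| $a=\infty$ | not universal | not universal |

The middle row is the main result. There the corpus contains enough information, since the same tree learner succeeds when it is restarted periodically. The failure comes from where LZ78 places its phrase boundaries.

## II. Related Work

### A. LZ78 as a Probability Model

Incremental parsing is due to Ziv and Lempel [2], and its probabilistic reading to Langdon [3]. Sagan and Weissman [4] prove universality for a family of LZ78 sequential probability assignments (SPAs) that keep updating on the sequence being scored. Begleiter et al. [5] study trained LZ78 predictors empirically, including a variant that parses shifted copies of its input. The closest result to ours is the fixed-length theorem of [1], restated in [6, Theorem 4.5].

### B. Independent Databases

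Wyner and Ziv [7] relate coding with a database to waiting times. Shields [8] shows that the waiting time between two independent paths of an ergodic source can be far larger than entropy predicts. Our example for $a=\infty$ is in that spirit: it uses words that are absent from the corpus. In our main construction, the decisive words are missed as *phrases*. Our upper bound uses Kac's recurrence identity [9] and the pointer-coding idea of Ornstein and Weiss [10].

### C. Sensitivity of the Parse

Lagarde and Perifel [11] show that prepending one bit can destroy the LZ78 compressibility of an individual sequence. From that line of work we borrow the ideas of listing prefixes to control the dictionary and of giving one text two alignments. Here the control must come from a stationary source that sees neither the tree nor the amount of training already done.

## III. Theoretical Background and Main Results

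Fix an alphabet $\mathcal X\supseteq\{0,1\}$ of finite size $A$, and fix $\gamma>0$. Logarithms are natural. A stationary source $P$ has entropy rate $h(P)$. The corpus consists of $m$ independent *pieces* with law $P_{X^n}$, and $N=mn$.

Training begins each piece at the root. The next *phrase* is the shortest word that is not yet a node, and it becomes a node. An unfinished phrase at the end of a piece adds no node. Let $N_{LZ}(z)$ count the training phrases, finished or not, that begin with $z$. At node $z$ the SPA is

$$
q(x\mid z)=\frac{N_{LZ}(zx)+\gamma}{\sum_{x'}N_{LZ}(zx')+\gamma A}. \tag{1}
$$

The frozen model $Q^m$ starts at the root and predicts by (1). After reading $x$, it moves to $zx$ if that is a node, and otherwise ends the phrase and returns to the root. Its redundancy, averaged over the corpus, is

$$
R_{m,n}(P)=\frac1n\,\mathbb E\,D\big(P_{X^n}\,\|\,Q^m_{X^n}\big).
$$

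A *schedule* is a sequence of pairs $(m,n)$ with both entries tending to infinity. Limits are taken along a fixed schedule, and $a=\limsup \log n/\log m\in[0,\infty]$.

**Theorem III.1 (Universality Threshold of the Trained LZ78-SPA).**

1. *If $a<\infty$, every stationary source satisfies $\limsup R_{m,n}(P)\le a\,h(P)$.*
2. *If $a>0$, then for every $h\in(0,\log A)$ there is a stationary ergodic source of entropy rate $h$ with*
$$\limsup R_{m,n}(P)\ge 10^{-5}\min(a,1)^2\,h.$$

*In particular, $R_{m,n}(P)\to0$ for all stationary ergodic $P$ if and only if $\log n=o(\log m)$.*

*Proof Sketch.* The openings of the pieces place in the tree the words of probability well above $1/m$. A test phrase therefore carries about $\log m$ nats or more, and costs at most about $\log N$.

For the converse, the source emits random *bars* that all end in $0$. It occasionally shows the learner a bar whose last symbol has been changed to $1$. Using random keys taught earlier in the same piece, it keeps the training parser from starting a phrase at a true bar. The frozen parser cannot learn the keys. It falls into step with the bars and confidently mispredicts their last symbols. All this control takes a vanishing fraction of the text, so a category argument gives one source that fails at infinitely many scales.

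For *training with restarts*, put $\sigma=\min(n,\lceil\log^2N\rceil)$. Cut each piece into $\lfloor n/\sigma\rfloor$ segments of length $\sigma$, discard the remainder, and begin each segment at the root. Testing is unchanged. Write $R^*_{m,n}$ for the resulting redundancy.

**Theorem III.2 (Universality Threshold with Restarts).**

1. *If $a<\infty$, then $R^*_{m,n}(P)\to0$ for every stationary source.*
2. *If $a=\infty$, then for every $h\in(0,\log A)$ there is a stationary ergodic source of entropy rate $h$ with $\limsup R^*_{m,n}(P)=\infty$.*

Section IV gives the main construction. The Appendix contains the complete proofs.

**Remark III.3.** These results concern the model analyzed in the theorem of [1]. They do not cover the temperature, top-$K$ and minimum-context heuristics used in its experiments. They are asymptotic and make no claim about a particular dataset.

## IV. Methods

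A *codebook* is a set $\mathcal C\subseteq\mathcal X^b$, with $b\ge10$, whose words begin with $01$ and end with $0$. Write $|\mathcal C|=e^{b\eta}$, with $\eta>0$. A sequence of stationary sources is *built on $\mathcal C$* if, given suitable side information, all but a fraction $o(1)$ of the symbols form independent uniform codewords at known positions.

**Proposition IV.1.** *Fix a codebook $\mathcal C$ and $c\in(0,1/50]$. As $N=mn\to\infty$ with $n\ge N^{3c}$, there are stationary sources $P^N$ built on $\mathcal C$ such that $R_{m,n}(P^N)\ge c^2\eta/30$ for all large $N$.*

We now define $P^N$. Implied constants may depend on $\mathcal C,c,A,\gamma$. Put

$$
L=\frac{\log N}{\eta},\quad K=\lceil L^{0.05}\rceil,\quad \Delta=L^{0.6},\quad \tau=\lceil L^{0.7}\rceil,\quad f=b\lceil L^{0.8}\rceil,
$$

and $V=\lceil L^4\rceil$, $\rho=\lceil\log_2N\rceil$. We write $w^-$ for $w$ without its last symbol.

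### A. Data Structure

A *bar* consists of the marker $1^b$, then $\lceil(1-c)L/b\rceil$ codewords, then $0$. Its length is $\ell=(1-c)L+O(1)$, and there are $\Theta(N^{1-c})$ bars.

A *payload* is a word $ZB_1\cdots B_K$, where $Z$ consists of $f/b$ codewords and the $B_k$ are bars. In a *random payload* all codewords are independent and uniform. A word is *free* if it can appear in a payload starting somewhere other than the first symbol of a bar. A word is *plain* if it does not contain $0^b$. Payloads are plain.

The two *letters* are $0^b0$ and $0^b1$. A *key* consists of $6\rho$ independent uniform letters. For $0\le i\le V^2$, let $\langle i\rangle$ be the binary expansion of $i$ written in letters, padded to a common length of $s=O(\log L)$ symbols. Put $y=0^s$.

An *entry word* has the form $v1\langle r\rangle ZB$. Here $v$ is a possibly empty suffix of a string of $\lceil c\rho/2\rceil$ letters, $0\le r\le V^2$, $Z$ is any string of $f/b$ codewords, and $B$ is any bar. There are at most $N^{1-c/2+o(1)}$ entry words.

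### B. Control Words

For a word $W$ of length $O(L)$, define

$$
\mathrm{Spread}(W)=\prod_{i=1}^{|W|}(\alpha_i0W1)^{10g^2},\qquad g=|\alpha_i0W1|.
$$

Define also

$$
\mathrm{Sync}=\mathrm{Spread}(\alpha\alpha')\,1\alpha\alpha'0 .
$$

Products denote concatenation. Every invocation uses new independent keys $\alpha_i,\alpha,\alpha'$. Both words have length $O(L^4)$.

Let $\mathcal W$ be a set of words of the form $u\kappa1v$, with $\kappa$ a key. Call $u\kappa$ the *stem*. The word $\mathrm{Prog}(\mathcal W)$ has two parts.

- For each distinct stem, write $\mathrm{Sync}\;u\kappa0$ a total of $|u\kappa|$ times.
- Write $\mathrm{Sync}$. Then list, once each and in order of length, all prefixes of words of $\mathcal W$ that extend beyond their stem.

The list is formed with random symbols treated as formal variables, so its layout is deterministic.

### C. The Source

To form a *block*, draw the following independently:

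- five keys $\lambda,\kappa_0,\kappa_1,\kappa_2,\kappa_3$;
- a string $\Gamma$ of $3\rho$ uniform letters, whose first $\nu$ letters we denote by $\Gamma_\nu$;
- a string $Z$ of $f/b$ uniform codewords;
- a *probe* $\Pi$, consisting of the first $\lceil1.05L\rceil$ symbols of a random payload.

Let $\mathcal P$ be the set of words $v\kappa_21\langle i\rangle\langle j\rangle$, where $1\le i,j\le V$ and $v$ is a proper, possibly empty, suffix of $\langle j\rangle$.

Put $I_1=[1,\tau]$ and $I_2=[2\tau+1,3\tau]$. Call an interval $I$ *safe for $d$* if

$$
|e+jd-f-k\ell|>10K\Delta\quad\text{for all }e\in I,\ 0\le j\le2K,\ 0\le k\le K. \tag{2}
$$

The set $\mathcal W$ consists of the following words.

- For each suffix $u$ of $\Pi$ with $|u|\le0.2L$: the word $u\kappa_01y$ if $I_1$ is safe for $|\Pi|-|u|$, and the word $u\kappa_01$ otherwise.
- For each $p\in\mathcal P$: the words $(py)^-$ and $(yp)^-$.
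- For $1\le\nu\le3\rho$ and $0\le r\le 2V^2/(3\rho\tau)$: the words $\kappa_31\Gamma_\nu1\langle r\rangle$ and $0\kappa_31\Gamma_\nu1\langle r\rangle Z_1^{2\tau}$.

The block has four parts.

**1. Samples.** Write $\mathrm{Sync}\,W_1\,\mathrm{Sync}\,W_2\,\mathrm{Sync}\,W_3$, with the $W_i$ drawn independently of everything else. The word $W_1$ starts at a uniform position of a random payload, excluding first symbols of bars. It runs for $\lceil L\rceil$ symbols or until that payload ends. Further, $W_2=B^-1$ for a uniform bar $B$, and $W_3=E^-1$ for a uniform entry word $E$.

**2. Program.** Write $\prod_{i=1}^V\mathrm{Spread}(\lambda\kappa_1\langle i\rangle)$, followed by $\mathrm{Prog}(\mathcal W)$.

**3. Measurement.** Write

$$
\mathrm{Sync}\;\Pi\,\kappa_010y\,\Big(\prod_{p\in\mathcal P}py\Big)\,\mathrm{Sync}.
$$

**4. Rounds.** For each $(i,j)\in\{1,\dots,V\}^2$, draw a new uniform $\nu\in\{1,\dots,3\rho\}$. Let $r$ be the number of earlier rounds of this block with the same $\nu$, divided by $\tau$ and rounded down. Write

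$$
\lambda\kappa_1\langle i\rangle\langle j\rangle\quad \kappa_21\langle i\rangle\langle j\rangle y0\quad \kappa_31\Gamma_\nu1\langle r\rangle\quad ZB_1\cdots B_K. \tag{3}
$$

The bars are new and uniform, except that the last $O(\log L)$ codewords of $B_K$ encode $(i,j)$.

The source $P^N$ is the stationary version of an i.i.d. concatenation of blocks.

There are $O(sV)$ stems and $O(s^2V^2)$ listed prefixes, each of length $O(L)$. Parts 1–3 therefore have length $O(sVL^5+s^2V^2L)=o(V^2KL)$. Every block has length $(1+o(1))V^2K\ell$, and the maximal length $T$ is polynomial in $L$. New codewords in bars fill all but a fraction $o(1)$ of a block, so the sources are built on $\mathcal C$.

## V. Conclusion

The trained LZ78-SPA is universal over stationary ergodic sources exactly when the piece length is subpolynomial in the number of pieces. Restarts extend this to polynomial lengths, and no further. For $0<a<\infty$, the worst-case ratio of limiting redundancy to entropy lies between $10^{-5}\min(a,1)^2$ and $a$. We have not determined its exact value.

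## Appendix

We repeatedly use two facts about the parser.

**(F1)** Every nonempty proper prefix of a phrase is a node, hence an earlier training phrase. In particular, the first occurrence of any word contains the end of a phrase.

**(F2)** Once training has started a phrase at $|w|$ occurrences of $w$, the word $w$ is a node. Indeed, each such start adds a prefix of $w$ unless $w$ is already present.

### A. Proof of the Upper Bounds

We treat both training rules together, taking $\sigma=n$ for the original rule. Put $J=\lfloor n/\sigma\rfloor$ and $\beta=\log N/\log(mJ)$, and assume $a<\infty$. Then $\limsup\beta=1+a$ for the original rule, and $\beta\to1$ with restarts.

Let $Y$ be an independent two-sided copy of the source, and parse $Y_1^n$ with the frozen tree. Sums over $w$ run over its phrases, including an unfinished last one. Call a nonnegative quantity *negligible* if its expectation is $o(n)$.

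By (F2), any fixed word of positive probability is a node with probability tending to one. So the number of phrases is negligible. By concavity, so is $\sum_w(1+\log|w|)$.

*Cost of a phrase.* Let $S(w)$ count the training segments that begin with $w$. At a nonroot node, $\sum_xN_{LZ}(zx)\le N_{LZ}(z)-1$. Telescoping (1), the probability assigned to $w$ is at least

$$
\frac{N_{LZ}(w)+\gamma}{N+\gamma A}\prod_z\frac{N_{LZ}(z)+\gamma}{N_{LZ}(z)+\gamma A},
$$

where $z$ runs over the nonempty proper prefixes of $w$. Their counts are distinct positive integers, so the product is at least $e^{-\gamma A(1+\log|w|)}$. By (F2), $N_{LZ}(w)\ge S(w)-|w|$. The log loss on $w$ is therefore at most

$$
\log\frac{N}{S(w)+1}+O(1+\log|w|). \tag{4}
$$

Phrases longer than $\sigma$ occur only if $\sigma<n$. They contribute at most $(n/\sigma)\log N=o(n)$ to the first terms of (4).

*Comparison with a Markov law.* Fix $k$. Let $M$ predict the first $k$ symbols of a word uniformly, and later symbols by the order-$k$ conditional probabilities of $P$. Put $\iota(w)=-\log M(w)$ and $h_k=H(Y_0\mid Y_{-k}^{-1})$. Then

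$$
\mathbb E\sum_w\iota(w)\le nh_k+o(n). \tag{5}
$$

Fix a position $x$ and a length $l\le\sigma$, and let $w=Y_x^{x+l-1}$. Let $r$ be the least $j\ge1$ for which $w$ also occurs at $x-j\sigma$, capped at $J$.

For a word $v$ of length $l$, let $\pi(v)$ be the probability that some segment of a given piece begins with $v$. Splitting according to the first such segment and using stationarity gives

$$
\pi(v)=\sum_{j=1}^J\Pr(w=v,\ r\ge j)=\mathbb E\big[r\mathbf 1\{w=v\}\big].
$$

The count $S(v)$ is independent of $Y$ and dominates a $\mathrm{Bin}(m,\pi(v))$ variable. Hence $\mathbb E[1/(S(v)+1)]\le1/(m\pi(v))$, and

$$
\xi_{x,l}=\log\frac{m\,r\,M(w)}{S(w)+1}\qquad\text{satisfies}\qquad \mathbb Ee^{\xi_{x,l}}\le1 .
$$

For $0<\epsilon<1$ we have $\xi_{x,l}^+\le2\log l+\log(1/\epsilon)+\epsilon e^{\xi_{x,l}}/l^2$. Summed over all pairs $(x,l)$, the last term has expectation at most $2\epsilon n$. So the sum of $\xi^+$ over phrases is negligible, even though the parse depends on the corpus.

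A finished phrase is not a node, so $S(w)+1\le|w|$ by (F2). If $|w|\le\sigma$, this gives

$$
\log(mr)\le\iota(w)+\xi^++\log|w|. \tag{6}
$$

*Phrases with $r=J$.* By (4) and (6), these finished phrases cost at most $\beta\iota(w)$ each, up to a negligible total. The unfinished phrase is a node, so its length is at most $\sigma$. It costs at most $\iota(w)+\xi^++O(\log n)$.

*Phrases with $r<J$.* Let $F$ be the number of these finished phrases. Describe $Y_1^n$ given $Y_{-\infty}^0$ by giving, for each phrase, its length and a flag, at cost $2\log|w|+O(1)$. Then give $r$ for these $F$ phrases, at cost $\log r+\log(1+\log J)$, and code the other phrases with $M$.

This description satisfies Kraft's inequality, so its expected length is at least $nh(P)$. By (5) and (6),

$$
\big(\log m-\log(1+\log J)\big)\,\mathbb EF\le n(h_k-h(P))+o(n).
$$

Since $a<\infty$, the expected cost of these phrases is at most $(1+a)n(h_k-h(P))+o(n)$.

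The expected loss per symbol is thus at most $\beta h_k+(1+a)(h_k-h(P))+o(1)$. Subtract $H(Y_1^n)/n\ge h(P)$, take the limit superior, and let $k\to\infty$. This proves part 1 of both theorems. ∎

### B. Proof of Proposition IV.1

For an integer $t\in[N^{1-2c},N]$, put $d_t=(\log t)/\eta\in[0.96L,L]$. A block is *complete* if it lies inside one training piece. It is *regular* if, in addition, at least $N^{1-2c}$ training symbols precede it.

#### Step 1: Typical Corpora

**Lemma B.1.** *With probability $1-o(1)$, the following hold for all such $t$.*

- **(E1)** *Each key occurs in the corpus only where the construction writes it.*
- **(E2)** *Each free word of length at most $d_t-\Delta$ is a prefix of $W_1$ in at least $L$ complete blocks among the first $t$ symbols. Over all complete blocks, each possible $W_2$ appears at least $N^{3c/4}$ times, and each possible $W_3$ at least $N^{c/4}$ times.*
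- **(E3)** *No plain word of length $\lceil d_t+\Delta/2\rceil$ has $\Delta/3$ or more disjoint occurrences among the first $t+T$ symbols.*
- **(E4)** *No complete block uses one value of $\nu$ more than $2V^2/(3\rho)$ times.*

*Proof.* For (E1) and (E3), condition on the layout: the initial offsets, the values $\nu$, the starting positions of the words $W_1$, and the parts $v1\langle r\rangle$ of the words $W_3$. The remaining random letters and codewords are independent and uniform.

(E1) Keys are always written whole. An occurrence elsewhere equates each of the key's $6\rho$ bits either to a different bit of that key or to a symbol independent of the key. Given everything but the key, at most $3\rho$ bits remain free. The occurrence therefore has probability at most $2^{-3\rho}\le N^{-3}$. There are $O(N^2)$ pairs of a key and a position.

(E2) In each piece, take the $\lfloor n/T\rfloor-1$ blocks that follow the block containing its first symbol. These blocks are complete and i.i.d., and at least $t/(2T)$ of them end by time $t$. A given free word of length at most $d_t-\Delta$ begins $W_1$ with probability at least

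$$
(2KL)^{-1}e^{-\eta(d_t-\Delta+2b)}\ge t^{-1}e^{\eta\Delta/2}.
$$

Its expected count is at least $e^{\eta\Delta/3}$. The expected counts for $W_2$ and $W_3$ are at least $N^{c-o(1)}$ and $N^{c/2-o(1)}$. Apply the Chernoff bound and a union bound over $e^{O(L)}$ cases.

(E3) Control text contains $0^b$ at bounded gaps. The suffixes of $\Pi$ and prefixes of $Z$ written in part 2 form stretches of length at most $0.2L+o(L)$. Consequently:

> $(*)$ Apart from $O(1)$ symbols at its ends, any plain occurrence of length at least $0.9L$ lies in one of $W_1,W_2,W_3,\Pi$, or in the payload of a round.

First consider three disjoint windows of length $\lceil0.95L\rceil$ at such locations in one block. Each contains independent codewords, not met by the other two, that cover at least $0.94L$ symbols. The probability that some such triple agrees is $O(NT^2N^{-1.88})=o(1)$.

Next, a window of length $\lceil d_t+\Delta/2\rceil$ at such a location consists of independent uniform codewords, apart from $O(\log L)$ symbols. It takes any given value with probability at most $t^{-1}e^{-\eta\Delta/3}$. The probability that some $j=\lceil\sqrt L\rceil$ such windows in different blocks agree is at most

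$$
(2t)^j\big(t^{-1}e^{-\eta\Delta/3}\big)^{j-1}=e^{-\Omega(L^{1.1})}.
$$

This remains $o(1)$ when summed over $t$. Outside these events, a word has fewer than $2j<\Delta/3$ disjoint occurrences.

(E4) This follows from the Chernoff bound, since the mean count is $V^2/(3\rho)=\Omega(L^7)$. ∎

Fix a corpus satisfying (E1)–(E4). Steps 2–4 are deterministic.

#### Step 2: Effect of the Control Words

Call a word *marked* if it contains $\kappa_01$, $\kappa_21$ or $\kappa_31$ for the current block.

**Lemma B.2.** *In every complete block:*

1. *After $\mathrm{Spread}(W)$, every suffix of $W$ is a node.*
2. *A phrase ends at the last symbol of each $\mathrm{Sync}$.*
3. *After $\mathrm{Prog}(\mathcal W)$, the marked nodes are exactly the listed prefixes.*

*Proof.* (1) Consider one periodic stretch $(\alpha_i0W1)^{10g^2}$. By (E1) and (F1), a phrase starts in its first period. Phrases inside the stretch are distinct, and each is determined by its length and its starting position modulo $g$. Those shorter than $3g$ therefore have total length less than $5g^3$. Hence some phrase begins with $3g$ symbols of the stretch.

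Its prefixes of lengths $2g,\dots,3g-1$ are earlier phrases containing $\alpha_i$. By (E1), these phrases end inside the stretch, at all $g$ residues. So each suffix of $W$ receives a phrase start in this stretch. There are $|W|$ stretches, and (F2) applies.

(2) The word $1\alpha$ has not occurred before, so a phrase ends within it. The next phrase begins with a suffix of $\alpha\alpha'$ containing $\alpha'$, which is a node by (1). Since $\alpha'0$ has not occurred before, that phrase ends at the final $0$.

(3) By (2) and (F2), the first part makes every stem a node. It creates no marked node, since the relevant keys are always followed by $0$. The list then starts at the root.

The listed words are distinct. For different stems this follows from (E1). For the same stem, either one word is a proper prefix of the other, or they first differ at a nonrandom symbol. Each listed word is thus new, and its parent is a stem or an earlier listed word. By induction, the list is parsed exactly as written. ∎

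Consider a regular block preceded by $t$ symbols. By (E2), Lemma B.2 and (F2):

**(L)** Every free word of length at most $d_t-\Delta$ is already a node.

By (F1) and (E3), we also have:

**(U)** If the next $\lfloor d_t+\Delta\rfloor$ symbols at a phrase start form a plain word, that phrase has length at most $d_t+\Delta$.

Indeed, a longer phrase would have at least $\Delta/3$ proper prefixes of length at least $\lceil d_t+\Delta/2\rceil$. These would be disjoint earlier phrases with a common plain prefix of that length.

#### Step 3: The Training Parser Avoids the Bars

**Lemma B.3.** *For every $d$, at least one of $I_1,I_2$ is safe.*

*Proof.* Suppose (2) fails for $(e,j,k)$ with $e\in I_1$ and for $(e',j',k')$ with $e'\in I_2$. Since $f$ is much larger than $\tau+K\Delta$, both $j$ and $j'$ are positive. Eliminating $d$ gives

$$
\big|(j'e-je')+(j-j')f+(jk'-j'k)\ell\big|\le40K^2\Delta=O(L^{0.7}).
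$$

The first term is $O(L^{0.75})$ and the second is $O(L^{0.85})$, so $jk'=j'k$. Since $f\ge L^{0.8}$, it follows that $j=j'$, and then $k=k'$. Now $|e-e'|\le20K\Delta<\tau$, a contradiction. ∎

**Lemma B.4.** *In each round of a regular block, a phrase ends inside $Z$, and no phrase starts at the first symbol of a bar.*

*Proof.* We identify every marked phrase after part 2, so the marked nodes are known throughout.

*The measurement.* A phrase starts at $\Pi$. By (L) and (U), its length $d$ satisfies $|d-d_t|\le\Delta$. The remaining suffix $u$ of $\Pi$ has length at most $0.2L$. There are two cases.

- **Case 1: $I_1$ is safe for $d$.** The next phrase is $u\kappa_010y$. It is followed by the phrases $py$, for $p\in\mathcal P$.
- **Case 2: $I_1$ is not safe for $d$.** Then $I_2$ is safe. The next phrase is $u\kappa_010$. It is followed by the phrases $yp$, for $p\in\mathcal P$.

In both cases each phrase is new and its parent was programmed. The families $py$ and $yp$ do not interfere, since fewer than $s$ symbols precede $\kappa_2$ in the first and at least $s$ do in the second. Thus all the words $py$ are nodes in Case 1, and none is a node in Case 2. The final $\mathrm{Sync}$ returns the parser to the root.

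*The control part of a round.* Assume inductively that a phrase starts within $\lambda$ or at the first symbol of $\kappa_1$ in (3). This holds in the first round.

The text from that start through $\kappa_1\langle i\rangle$ is a node, by Lemma B.2. The word $\kappa_1\langle i\rangle\langle j\rangle$ has not occurred before. So the phrase ends within $\langle j\rangle$.

The remaining text begins with $py0$ for some $p\in\mathcal P$ used in no earlier round. The next phrase is $py0$ in Case 1 and $py$ in Case 2. The phrase after it therefore begins with $\kappa_3$ in Case 1 and with $0\kappa_3$ in Case 2.

By (E4), the branch for the current pair $(\nu,r)$ was programmed. It initially extends $0$ symbols into $Z$ in Case 1, and $2\tau$ symbols in Case 2. The words $\Gamma_\nu1\langle r\rangle$ form a prefix-free set, so only rounds with the same pair have extended this branch. There were at most $\tau-1$ of them, and each added one symbol. Hence the phrase ends after $e$ symbols of $Z$, with $e$ in the safe interval.

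*The payload.* Measure positions by the number of payload symbols already read. Bars start at $f+k\ell$ for $0\le k<K$, and the payload ends at $G=f+K\ell$. Put $x_0=e$.

Suppose the $j$th subsequent boundary satisfies $x_j\le G$ and $|x_j-e-jd|\le2j\Delta$. Then $j+1\le2K$. By (2), both $x_j$ and $x_j+d$ are more than $6K\Delta$ away from every bar start and from $G$. In particular, the rest of the payload is a free word.

If $x_j+d<G$, then (L) and (U) show that the next phrase ends inside the payload and has length within $2\Delta$ of $d$. The estimate continues to hold for $j+1$.

If $x_j+d>G$, the rest of the payload has length between $\lceil\Delta\rceil$ and $d_t-\Delta$. It is a node by (L), so the phrase runs past the payload.

If another round follows, consider the last $\lceil\Delta\rceil$ payload symbols followed by $\lambda$. This word has not occurred before, because each earlier copy of $\lambda$ follows either control text or a payload encoding a different round. So the phrase ends within $\lambda$, which completes the induction over rounds. ∎

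#### Step 4: The Final Tree

Call a bar *exceptional* if it is a node, or if it ends an entry word that is a node.

**Lemma B.5.** *There are $O(N^{1-2c})$ exceptional bars. For every bar $B$ and every entry word $E$, the words $B^-$ and $E^-$ are nodes. If $B$ is not exceptional, then $q(0\mid B^-)\le N^{-c/2}$.*

*Proof.* Suppose a training phrase is a bar or an entry word, and its final bar begins in a regular block. By $(*)$, this bar starts at a marker of one of the stretches listed there. We exclude each possibility.

- In $W_2$ and $W_3$, the symbol that would end the bar is $1$.
- In the payload of a round, Lemma B.4 excludes a phrase starting at the bar. An entry word contains $0^b$ before its bar, so it would start before the payload and cross the boundary inside $Z$.
- In $W_1$ or $\Pi$, an entry word would likewise cross the boundary left by $\mathrm{Sync}$. The first phrase of the stretch does not start at a bar. By (L), later phrases start with at most $0.2L$ symbols of the stretch remaining, too few for a bar.

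Only $O(N^{1-2c}+mT)=O(N^{1-2c})$ symbols lie outside regular blocks, since $m\le N^{1-3c}$. This proves the first claim.

The second claim follows from (E2), Lemma B.2 and (F2). These also give $N_{LZ}(B^-1)\ge N^{3c/4}-\ell$. If $B$ is not a node, then $N_{LZ}(B^-0)=0$, and (1) gives the last claim. ∎

#### Step 5: The Frozen Parser

Draw an independent test sequence. Consider a round in a block that starts at one of the positions $2,\dots,n-T$. There are at least $(1-o(1))n/(K\ell)$ such rounds. Whether a block starts there depends only on earlier blocks.

The first $2\rho$ letters of $\Gamma$ occur in the corpus with probability at most $N2^{-2\rho}\le1/N$. Suppose they do not. Condition on $\Gamma$ and on the test text before $\Gamma_\nu$ in this round. The value $\nu$ is still uniform.

If the frozen parser were now fed all of $\Gamma$, a phrase would end in some letter $\nu_0\le2\rho$, by (F1). With probability at least $c/6$,

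$$
\nu_0\le\nu<\nu_0+\lceil c\rho/2\rceil .
$$

In that event the same boundary occurs in the actual parse, and the text from it through $B_1$ is an entry word $E$.

By Lemma B.5, the probability that any of $B_1,\dots,B_{K-1}$ is exceptional is $O(KN^{-c})=o(1)$. If none is, the next phrases are exactly $E,B_2,\dots,B_{K-1}$. The final $0$ of each of the last $K-2$ receives probability at most $\delta=N^{-c/2}$.

The expected number of test symbols that equal $0$ and receive probability at most $\delta$ is therefore at least $(c/6-o(1))n/\ell\ge cn/(7L)$.

For any two distributions $p,p'$ with $p'(0)\le\delta$,

$$
D(p\|p')\ge p(0)\log\frac{p(0)}\delta-p(0)\ge\frac{p(0)}2\log\frac1\delta-\sqrt\delta .
$$

Apply this in the chain rule for relative entropy, bounding all other terms below by zero. We obtain

$$
\frac1nD\big(P^N_{X^n}\|Q^m_{X^n}\big)\ge\frac{c\log N}4\cdot\frac c{7L}-N^{-c/4}=\frac{c^2\eta}{28}-o(1).
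$$

This holds uniformly over the corpora of Lemma B.1, which proves Proposition IV.1. ∎

### C. Very Long Pieces

**Lemma C.1.** *Fix a codebook. If $m\to\infty$ and $\log m=o(\log N)$, there are stationary sources built on it with $R^*_{m,n}\to\infty$.*

*Proof.* Here $n=N^{1-o(1)}$ and $\sigma=\lceil\log^2N\rceil$. Put $x=\sqrt{\log m\log N}$. Since $\sigma\le2x^4$, it has at most four prime factors in $[x,2x]$. For large $x$ we can therefore choose a prime $g\in[x,2x]$ that does not divide $\sigma$.

A *tag* is $1^b$ followed by $\lceil2\log_2m\rceil$ uniform letters. The source draws one tag and a uniform phase. Each period of length $g$ consists of that tag, fewer than $b$ padding zeros, and new uniform codewords. These sources are built on the codebook because $\log m=o(g)$.

The segment starts of a piece cycle through all phases, and each phase is used $N^{1-o(1)}$ times. Consider a word of length at most $2g$ that is possible under the piece's tag. Given the tag and phase, it begins each segment of a suitable phase independently, with probability $e^{-O(g)}=N^{-o(1)}$. By the Chernoff bound, with probability $1-o(1)$ every such word, for every piece, begins at least $2\sqrt N$ segments.

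With probability at least $1-1/m$, the test tag is absent from the corpus. Then each finished test phrase $w$ has $|w^-|<2g$, since $w^-$ occurs in the corpus. The word $w^-$ has a possible one-symbol extension under some training tag, so $\sum_{x'}N_{LZ}(w^-x')\ge\sqrt N$ by (F2).

The last symbol of $w$ thus costs at least $\frac12\log N-O(1)$. The expected loss per symbol is $\Omega(\log N/g)\to\infty$, while the entropy per symbol is at most $\log A$. ∎

### D. Proof of the Lower Bounds

We use standard facts about stationary sources on a finite alphabet. They form a compact metrizable space under convergence of finite-dimensional marginals. Entropy rate is affine and upper semicontinuous. The ergodic sources form a $G_\delta$ set, and sources supported on periodic orbits are dense [12].

Fix $h\in(0,\log A)$. The set $\mathcal M=\{P:h(P)\ge h\}$ is compact, so Baire's theorem applies to it.

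*Approximation.* Let $\mathcal U$ be a nonempty open subset of $\mathcal M$. Mix a member of $\mathcal U$ with a little of the uniform i.i.d. source, and take a Markov approximation of high order. This gives an ergodic $P'\in\mathcal U$ with $h(P')>h$. In particular, the ergodic sources are a dense $G_\delta$ in $\mathcal M$.

For large $b$, take as codewords all $01w0$ with $|w|=b-3$ whose word frequencies, up to a prescribed order, are close to those of $P'$. By the ergodic and Shannon–McMillan theorems, this codebook has $\eta>h$.

Any sequence of sources built on it has entropy rate at least $\eta-o(1)$. Its marginals of the prescribed order are close to those of $P'$, with additional error $O(1/b)+o(1)$. So the codebook can be chosen such that every sequence built on it eventually lies in $\mathcal U$.

*Fixing the entropy.* For each $k$, the set $\{P\in\mathcal M:h(P)<h+1/k\}$ is open. It is also dense. Indeed, mixing $P\in\mathcal M$ with a nearby periodic source, with weight $h/h(P)$ on $P$, gives a nearby source of entropy rate $h$. Hence the ergodic sources of entropy rate exactly $h$ are residual in $\mathcal M$.

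*Theorem III.1, part 2.* Index the schedule by $i$, and put $c=\min(a,1)/50$. Since

$$
\limsup\frac{\log n}{\log N}\ge\frac{\min(a,1)}2>3c,
$$

we have $n\ge N^{3c}$ infinitely often. For fixed $m$ and $n$, the function $R_{m,n}$ is continuous, because there are finitely many corpora and each gives a strictly positive model. Thus

$$
\mathcal O_k=\{P\in\mathcal M:\ R_{m_i,n_i}(P)>c^2h/30\ \text{ for some }i\ge k\}
$$

is open. It is dense by the approximation above and Proposition IV.1. By Baire's theorem, some ergodic source of entropy rate $h$ lies in every $\mathcal O_k$. It satisfies

$$
\limsup R_{m,n}(P)\ge c^2h/30\ge10^{-5}\min(a,1)^2h .
$$

*Theorem III.2, part 2.* If $a=\infty$, Lemma C.1 applies along a subsequence. By the same argument, the sets

$$
\{P\in\mathcal M:\ R^*_{m_i,n_i}(P)>k\ \text{ for some }i\ge k\}
$$

are open and dense. Their intersection contains an ergodic source of entropy rate $h$, and for this source $\limsup R^*_{m,n}(P)=\infty$. ∎
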